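# On the cost of cheap constraints in nonlinear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work deals with nonlinear programming problems in which the objective function and some constraints are expensive, while the remaining constraints are cheap and define a known closed set $C$. The standard evaluation bounds for feasibility problems, and for minimization with cheap constraints only, do not depend on the shape of $C$. It is shown that the shape does matter when an objective function and both kinds of constraints are present.

The task is to go from an $\varepsilon/2$-feasible point to a Fritz John point with feasibility and complementarity tolerance $\varepsilon$ and stationarity tolerance $\gamma$. Only evaluations of the expensive functions are counted. Suppose that these functions have a bounded Lipschitz Jacobian and $\beta$-Hölder $p$th derivatives, with $\nu=p+\beta\ge2$. Normalize the corresponding constants and the initial objective gap to one, and let $C$ have reach at least $R\in[0,1]$. Then the optimal worst-case number of evaluations, over all dimensions, is
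$$\Theta\left(\gamma^{-1}\max\{\varepsilon,R\gamma^2\}^{-1/\nu}\right)$$
up to an additive term $O(|\log\varepsilon|^2)$, provided that $\gamma$ is small and $\max\{\varepsilon,R\gamma^2\}$ is below $\gamma^{\nu/(\nu-1)}$ by a polylogarithmic factor. Thus, for fixed small $\gamma$, the cost is polylogarithmic in $1/\varepsilon$ for cheap sets with a given positive reach, and polynomial for arbitrary cheap sets. The lower bound holds for randomized algorithms that use derivatives of all orders.

**Key words:** Complexity, cheap constraints, Fritz John conditions, positive reach, lower bounds.

**Mathematics Subject Classification:** 90C30, 90C60, 65K05, 68Q25.

## 1 Introduction

In many optimization models, some constraints come from a costly simulation, while others, such as bounds or orthogonality conditions, are explicit. This leads to the problem
$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0,\ g(x)\le0,\ x\in C,\tag{1}$$
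where $F=(f,h,g):\mathbb R^n\to\mathbb R^{1+m+q}$ is expensive and the closed set $C$, defined by the cheap constraints, is known and possibly nonconvex. The cost of a method is the number of points at which it evaluates $F$ and its derivatives.

Birgin, Bueno, and Martínez [2] studied the feasibility problem associated with (1). Under a Lipschitz condition on the $p$th derivatives of the squared infeasibility, their method finds an $\varepsilon$-feasible point, or a $\gamma$-stationary point of the infeasibility, with $O(|\log\varepsilon|\,\gamma^{-(p+1)/p})$ evaluations. When $h$ and $g$ are absent, $O(\gamma^{-(p+1)/p})$ evaluations suffice to find a $\gamma$-stationary point of (1) [6, 12]. These bounds hold for nonconvex $C$ and ignore its shape. The final section of [2] argues that feasibility problems may be far easier than (1), and observes that solvers for (1) often seek very accurate feasibility. This suggests a question. *When (1) must be solved with accurate feasibility, can the cheap constraints increase the number of expensive evaluations, and by how much?*

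For convex $C$, Cartis, Gould, and Toint [5] obtained scaled KKT points of (1) with $O(\varepsilon^{-1/p}\gamma^{-(p+1)/p})$ evaluations. Other stopping criteria are treated in [3, 11], and a high-order method that needs a constraint qualification is given in [13]. The lower bound $\Omega(\gamma^{-(p+1)/p})$ for unconstrained problems is due to Carmon, Duchi, Hinder, and Sidford [4]. Sharp bounds for Gauss–Newton methods on systems of equations appear in [17]. Hamaguchi, Marumo, and Takeda [10] proved that a known polytope prevents first-order methods from profiting from additional smoothness. In their setting, which has no expensive constraints, the optimal count for $p$th-order methods keeps its unconstrained order.

In the present work, the question is answered in terms of the reach of $C$ [9]. The reach is infinite for a convex set, equals the radius for a sphere, and is positive for every compact $C^2$ submanifold. A nearly feasible starting point is given, and an $\varepsilon$-feasible, $\gamma$-stationary Fritz John point is required. Assume that the $p$th derivatives of $F$ are $\beta$-Hölder and let $\nu=p+\beta$. With problem constants equal to one, the results are the following.

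1. For every closed $C$, $O(\gamma^{-\nu/(\nu-1)}+\gamma^{-1}\varepsilon^{-1/\nu})$ evaluations suffice (Theorem 3.1).
2. If, in addition, $F'$ is bounded and Lipschitz and $C$ has reach at least $R\in(0,1]$, then $\varepsilon$ may be replaced with $\max\{\varepsilon,R\gamma^2\}$, at an additive cost $O(|\log\varepsilon|^2)$ (Corollary 3.1).
3. For $\nu\ge2$, the resulting term $\gamma^{-1}\max\{\varepsilon,R\gamma^2\}^{-1/\nu}$ is unavoidable in high dimension, when $\gamma$ is small and $\max\{\varepsilon,R\gamma^2\}$ is polylogarithmically smaller than $\gamma^{\nu/(\nu-1)}$ (Corollary 4.1).

For example, let $p=\beta=1$. Convex sets and the unit sphere cost $O(\gamma^{-2}+|\log\varepsilon|^2)$ evaluations. In the range of item 3, sets of reach $R\ge\varepsilon/\gamma^2$ raise the first term to $\Theta(\gamma^{-2}R^{-1/2})$, and arbitrary sets cost $\Theta(\gamma^{-1}\varepsilon^{-1/2})$. The upper bounds improve the order in [5], although the algorithms need the smoothness constants and have harder subproblems.

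Section 2 describes two algorithms and Section 3 analyzes them. Section 4 constructs the worst-case examples. Section 5 discusses the scope of the results.

**Notation.** $\|\cdot\|$ is the Euclidean norm or the operator norm it induces, and $w_+$ is the componentwise positive part of $w$. $N_C(x)$ is the limiting normal cone [15]. If $C$ is described by smooth constraints that satisfy the Mangasarian–Fromovitz condition, it is the usual KKT cone. $\hat F_{\bar x}$ is the Taylor polynomial of degree $p$ of $F$ at $\bar x$, and $\hat f_{\bar x}$ is its first component.

## 2 Proposed algorithms

For $w=(w_0,w_h,w_g)\in\mathbb R^{1+m+q}$ and $t\in\mathbb R$, define
$$v(w)=\|(w_h,(w_g)_+)\|,\qquad r_t(w)=\|((w_0-t)_+,w_h,(w_g)_+)\|.$$
Thus $v(F(x))$ is the infeasibility of $x$, and $r_t(F(x))$ also accounts for the target $f(x)\le t$. Let $Y=\mathbb R_+\times\mathbb R^m\times\mathbb R^q_+$. Both $v$ and $r_t$ are convex and 1-Lipschitz. Where they are positive, they are continuously differentiable, and their gradient is a unit vector $\lambda\in Y$ such that $(\lambda_g)_i=0$ unless $(w_g)_i>0$.

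We say that $x\in C$ is an *$(\varepsilon,\gamma)$-FJ point* if $v(F(x))\le\varepsilon$ and there is a unit vector $\lambda\in Y$ such that
$$\operatorname{dist}\left(0,F'(x)^T\lambda+N_C(x)\right)\le\gamma\quad\text{and}\quad(\lambda_g)_i=0\ \text{ whenever }\ g_i(x)<-\varepsilon.\tag{2}$$
For equality constraints, convex $C$, and $\lambda_0>0$, this implies the scaled KKT condition of [5].

The first algorithm applies to every closed $C$. It adapts the moving approximations of [1, 13], with a regularization parameter that will depend on $\varepsilon$.

**Algorithm 2.1.** Let $\varepsilon,L,\sigma,\delta>0$, $\nu>1$, and $x^0\in C$ with $v(F(x^0))\le\varepsilon$ be given. Set $k\leftarrow0$.

**Step 1.** Evaluate at $x^k$ and consider the subproblem
$$\text{Minimize } \hat f_{x^k}(x)+\sigma\|x-x^k\|^\nu\ \text{ subject to }\ v(\hat F_{x^k}(x))+L\|x-x^k\|^\nu\le\varepsilon,\ x\in C.\tag{3}$$

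**Step 2.** Find a feasible point $x^{k+1}$ of (3), with objective value at most $f(x^k)$, that either satisfies $\|x^{k+1}-x^k\|\ge\delta$ or is a Fritz John point of (3).

**Step 3.** If $\|x^{k+1}-x^k\|<\delta$, return $x^{k+1}$. Otherwise, set $k\leftarrow k+1$ and go to Step 1.

The second algorithm is meant for very small $\varepsilon$. It first lowers a target, as in [5], but in decrements $\eta$ that do not depend on $\varepsilon$, and it uses each Taylor model for many decrements. When a target is missed, it bisects the path already traversed until it finds a point whose residual is about $\varepsilon/2$. Step 4 consists of prox-linear iterations (see [8]).

**Algorithm 2.2.** Let $\varepsilon,\gamma,H,\rho,\delta>0$, an integer $I\ge0$, and $x^0\in C$ with $v(F(x^0))\le\varepsilon/2$ be given. Define
$$\Lambda=\frac{\gamma}{16\rho},\qquad\eta=\Lambda\rho^2,\qquad t_j=f(x^0)-j\eta,\qquad z^0=(x^0,t_0).$$
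Evaluate at $x^0$, and set $\bar x\leftarrow x^0$ and $j\leftarrow1$.

**Step 1.** If $\|x^{j-1}-\bar x\|>\delta/2$, set $\bar x\leftarrow x^{j-1}$ and evaluate at $\bar x$. Define $z^j=(x^{j-1},t_j)$. Let $x^j$ be a global minimizer of
$$r_{t_j}(\hat F_{\bar x}(y))+2\Lambda\|y-x^{j-1}\|^2\quad\text{subject to }y\in C,\ \|y-x^{j-1}\|\le\rho.$$

**Step 2.** If $r_{t_j}(\hat F_{\bar x}(x^j))\le7\eta/8$, set $j\leftarrow j+1$ and go to Step 1. Otherwise, define $J=j$ and set $z^-\leftarrow z^0$ and $z^+\leftarrow z^J$.

**Step 3.** Choose a pair $z=(x,t)$ as follows. If $z^-=z^i$ and $z^+=z^{i'}$ with $i'-i\ge2$, take $z=z^{\lfloor(i+i')/2\rfloor}$. Otherwise, take $(z^-+z^+)/2$ and replace its first component with a projection onto $C$.

**Step 4.** Set $y^0=x$. For $i=0,\dots,I$, evaluate at $y^i$ and let $y^{i+1}$ be a global minimizer over $C$ of
$$r_t\left(F(y^i)+F'(y^i)(y-y^i)\right)+\frac H2\|y-y^i\|^2+2\Lambda\|y-x\|^2.\tag{4}$$

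**Step 5.** Evaluate $r_t(F(y^{I+1}))$. If it belongs to $[\varepsilon/4,3\varepsilon/4]$, return $y^{I+1}$. If it is smaller, set $z^-\leftarrow z$. If it is larger, set $z^+\leftarrow z$. Go to Step 3.

## 3 Complexity results

In this section, the constants in $O(\cdot)$ depend only on $p$ and $\beta$.

**Assumption A1** *The set $C$ is closed and $f(x^0)-\inf_Cf\le\Delta$. For an integer $p\ge1$, $\beta\in(0,1]$, and $L>0$, we have $\|D^pF(x)-D^pF(y)\|\le L\|x-y\|^\beta$ for all $x,y\in\mathbb R^n$.*

With $\nu=p+\beta$, Taylor's formula gives
$$\|F(x)-\hat F_{\bar x}(x)\|\le L\|x-\bar x\|^\nu,\qquad\|F'(x)-\hat F'_{\bar x}(x)\|\le L\|x-\bar x\|^{\nu-1}.\tag{5}$$

**Theorem 3.1** *Let Assumption A1 hold, and take*
$$\delta=\min\left\{\left(\frac{\varepsilon}{2L}\right)^{\frac1\nu},\left(\frac{\gamma}{(4\nu+2)L}\right)^{\frac1{\nu-1}}\right\},\qquad\sigma=L+\frac{\gamma}{2\nu\delta^{\nu-1}}.$$
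*Then Algorithm 2.1 returns an $(\varepsilon,\gamma)$-FJ point after at most $1+2\nu\Delta/(\gamma\delta)$ evaluations.*

*Proof:* By (5), every feasible point of (3) satisfies $v(F(x))\le\varepsilon$. By induction, $x^k$ is feasible for (3), whose feasible set is compact. If the inequality in (3) is active at a point with $\|x-x^k\|<\delta$, then $v(\hat F_{x^k}(x))\ge\varepsilon/2$, so this constraint is continuously differentiable nearby. Hence a global minimizer of (3) meets the requirements of Step 2 [15, Cor. 6.15].

By (5), an iteration that does not stop reduces $f$ by at least $(\sigma-L)\delta^\nu=\gamma\delta/(2\nu)$. This gives the bound on the number of evaluations.

At the last iteration, let $(\alpha_0,\alpha_1)\ge0$ be Fritz John multipliers of (3) with unit norm. Define
$$\lambda=\alpha_0(1,0,0)+\alpha_1\nabla v(\hat F_{x^k}(x^{k+1})),$$
omitting the second term if $\alpha_1=0$. This is a unit vector in $Y$. By (5), the distance in (2) is at most
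$$\nu(\sigma+L)\delta^{\nu-1}+L\delta^{\nu-1}=\gamma/2+(2\nu+1)L\delta^{\nu-1}\le\gamma.$$
If $(\lambda_g)_i>0$, the model of $g_i$ is positive at $x^{k+1}$, so $g_i(x^{k+1})\ge-L\delta^\nu\ge-\varepsilon$. □

**Assumption A2** *On $\mathbb R^n$, $\|F'\|\le M$ and $F'$ is Lipschitz with constant $H>0$. For all $x,y\in C$ and $\xi\in N_C(x)$,*
$$\xi^T(y-x)\le\frac{\|\xi\|}{2R}\|y-x\|^2.\tag{6}$$

Condition (6) means that $C$ has reach at least $R$, that is, points at distance less than $R$ from $C$ have a unique projection [9, 14]. Only the inequality will be used. For $R=0$, it is regarded as void. For convex $C$, we take $R=\infty$ and $M/R=0$, and no bound on $\|F'\|$ is needed.

In the rest of this section, Assumptions A1 and A2 hold with $R>0$. We may suppose that $\gamma\le M$, since otherwise $x^0$ is already an $(\varepsilon,\gamma)$-FJ point. In Algorithm 2.2, we take
$$\rho=\min\left\{\frac{\gamma}{16(H+2M/R)},\left(\frac{\gamma}{2^{\nu+16}L}\right)^{\frac1{\nu-1}}\right\},\qquad\delta=\left(\frac{\eta}{4096L}\right)^{\frac1\nu}.\tag{7}$$
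Then $\Lambda\ge H+2M/R$, $\rho\le R/32$, and $\rho\le\delta/2$.

A pair $z=(x,t)$ is called *admissible* if $x\in C$ and $r_t(F(x))\le8\eta$. For such a pair, let
$$\Psi_z(y)=r_t(F(y))+2\Lambda\|y-x\|^2.$$
Let $\Pi(z)$ be a global minimizer of $\Psi_z$ over $C$, and define $\varphi(z)=r_t(F(\Pi(z)))$. Comparison with $y=x$ gives $\|\Pi(z)-x\|\le2\rho$. The next lemma shows that $\varphi$ is well defined, can be approximated, and is continuous.

**Lemma 3.1** *Let $z=(x,t)$ and $z'=(x',t')$ be admissible.*

(a) *For all $y\in C$, $\Psi_z(y)\ge\Psi_z(\Pi(z))+\frac32\Lambda\|y-\Pi(z)\|^2$.*

(b) *If $y\in C$, $\|y-x\|\le2\rho$, and $\Psi_z(y)\le\Psi_z(\Pi(z))+e$ with $e\le\eta$, then $|r_t(F(y))-\varphi(z)|\le9\sqrt{e\eta}$.*

(c) *If $\|x-x'\|\le\kappa\rho$ and $|t-t'|\le\kappa\eta$ with $\kappa\le1$, then $|\varphi(z)-\varphi(z')|\le61\eta\sqrt\kappa$.*

*Proof:* (a) The function $r_t(F(y))$ is the maximum of $\lambda^TF(y)-\lambda_0t$ over $\lambda\in Y$ with $\|\lambda\|\le1$. Therefore, $\Psi_z$ is strongly convex with modulus $4\Lambda-H$. By [15, Thm. 8.15], there is $\xi\in N_C(\Pi(z))$ such that $-\xi\in\partial\Psi_z(\Pi(z))$. Moreover, $\|\xi\|\le M+8\Lambda\rho\le2M$. Strong convexity and (6) give quadratic growth with coefficient $(4\Lambda-H-2M/R)/2\ge3\Lambda/2$.

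(b) By (a), $\|y-\Pi(z)\|\le\sqrt{e/\Lambda}$. So the quadratic terms of $\Psi_z$ at $y$ and $\Pi(z)$ differ by at most $8\Lambda\rho\sqrt{e/\Lambda}=8\sqrt{e\eta}$. The values of $\Psi_z$ differ by at most $e\le\sqrt{e\eta}$.

(c) Both $\Pi(z)$ and $\Pi(z')$ lie within $3\rho$ of $x$ and of $x'$. At these two points, $|\Psi_z-\Psi_{z'}|\le13\kappa\eta$. Hence the two minimum values differ by at most $13\kappa\eta$, and (a) gives $\|\Pi(z)-\Pi(z')\|\le5\rho\sqrt\kappa$. The quadratic terms in the two minimum values then differ by at most $2\Lambda\cdot4\rho\cdot6\rho\sqrt\kappa=48\eta\sqrt\kappa$. □

**Theorem 3.2** *Let Assumptions A1 and A2 hold with $R>0$. Use the parameters (7) and suppose that $\varepsilon\le\eta$. Let $I$ be the least integer such that $8\eta(2/3)^I\le\varepsilon^2/(72^2\eta)$. Then Algorithm 2.2 returns an $(\varepsilon,\gamma)$-FJ point, and its number of evaluations is at most*
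$$\frac{32\Delta}{\gamma\delta}+O\left(\log^2\left(2+\frac{\Delta+\eta}{\varepsilon}\right)\right).$$

*Proof:* *Steps 1 and 2.* The ball used at Step 1 lies within distance $\delta$ of $\bar x$, so the model error on it is at most $\eta/4096$. Hence $r_{t_j}(F(x^j))\le\eta$ for $0\le j<J$. This gives $f(x^j)\le t_j+\eta$, and so $J\le\Delta/\eta+2$. Each step has length at most $\rho$, and the iterates travel more than $\delta/2$ between evaluations. These steps therefore use at most $1+2J\rho/\delta\le3+32\Delta/(\gamma\delta)$ evaluations.

Each $z^j$ has residual at most $2\eta$, so $\Pi(z^j)$ belongs to the ball used at Step 1. Lemma 3.1(b) applies to $x^J$ with $e=\eta/2048$ and yields
$$\varphi(z^J)\ge7\eta/8-\eta/4096-\eta/4\ge\varepsilon/2.$$
On the other hand, $\varphi(z^0)\le v(F(x^0))\le\varepsilon/2$.

*Step 3.* After at most $\lceil\log_2J\rceil$ passes, $z^-$ and $z^+$ are consecutive pairs. Their points are then at distance at most $\rho$, and their targets differ by $\eta$.

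In a later pass, let $x^-$ and $x^+$ be the two points and let $\ell=\|x^+-x^-\|$. Let $b$ be their midpoint, $x$ its projection, and $d=\|b-x\|\le\ell/2$. Apply (6) with $\xi=b-x$ and $y=x^\pm$, and average the two inequalities. This gives
$$d^2\le\frac{d\,(2d^2+\ell^2/2)}{4R},\qquad\text{so}\qquad d\le\frac{\ell^2}{4R}.$$
Consequently, $\|x-x^\pm\|\le2\ell/3$. Since $r_t(w)$ is jointly convex in $(w,t)$, the residual of the new pair exceeds the larger of the two old residuals by at most $H\ell^2/8+Md\le\Lambda\ell^2/8$. These increments add up to less than $\eta$, so all pairs are admissible.

*Step 4.* The function (4) lies between $\Psi_z(y)$ and $\Psi_z(y)+H\|y-y^i\|^2$. Thus $\Psi_z(y^i)$ is nonincreasing and $\|y^i-x\|\le2\rho$. Let $e_i=\Psi_z(y^i)-\Psi_z(\Pi(z))$. Then $e_0\le8\eta$ and, by Lemma 3.1(a),
$$e_{i+1}\le H\|y^i-\Pi(z)\|^2\le\tfrac23e_i.$$
By the choice of $I$ and Lemma 3.1(a,b),
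$$|r_t(F(y^{I+1}))-\varphi(z)|\le\frac\varepsilon8,\qquad\frac H2\|y^{I+1}-y^I\|^2\le\frac43e_I\le\frac\varepsilon8.\tag{8}$$

*Termination.* By (8), the inequalities $\varphi(z^-)\le\varepsilon/2\le\varphi(z^+)$ are preserved. After $i$ projected midpoints, Lemma 3.1(c) applies to the next pair and each of $z^\pm$ with $\kappa=(2/3)^i$. Once $61\eta\sqrt\kappa\le\varepsilon/8$, that pair satisfies $|\varphi(z)-\varepsilon/2|\le\varepsilon/8$, and the algorithm stops. So there are $O(\log J+\log(2\eta/\varepsilon))$ passes, each with $I+2=O(\log(2\eta/\varepsilon))$ evaluations.

At the returned point $y$, we have $v(F(y))\le\varepsilon$. By (8), the first term of (4) is at least $\varepsilon/8$. Let $\lambda$ be the gradient of $r_t$ at the corresponding linearized value. By the optimality condition for (4), the distance in (2) is at most
$$2H\|y-y^I\|+4\Lambda\|y-x\|\le16\Lambda\rho=\gamma.$$
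Finally, (8) shows that $(\lambda_g)_i>0$ implies $g_i(y)\ge-\varepsilon/8$. □

**Corollary 3.1** *Let Assumptions A1 and A2 hold with $R>0$, and let $v(F(x^0))\le\varepsilon/2$. Then an $(\varepsilon,\gamma)$-FJ point can be found with*
$$O\left(\frac{\Delta L^{\frac1{\nu-1}}}{\gamma^{\frac\nu{\nu-1}}}+\frac{\Delta L^{\frac1\nu}}{\gamma}\max\left\{\varepsilon,\frac{\gamma^2}{H+M/R}\right\}^{-\frac1\nu}+\log^2\left(2+\frac{\Delta+\eta}\varepsilon\right)\right)$$
*evaluations, where $\eta=\gamma\rho/16$ and $\rho$ is given by (7).*

*Proof:* Use Theorem 3.1 if $\varepsilon>\eta$, and Theorem 3.2 otherwise. □

## 4 Worst-case examples

The examples hide a long path, as in [16], and disclose it about one segment per evaluation, as in [4]. A known quadratic system defines a binary tree of segments. At each branching point of the hidden path, an unknown perturbation of size $\theta^2$ turns a crossing $aU=0$ into a hyperbola $aU=\theta^2$, which joins the incoming segment to one of its two successors. In this way, a very small perturbation decides a displacement of length one. The main work is to show that no approximate Fritz John points appear along the way.

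### 4.1 A normalized family

Fix an integer $T\ge2$, let $D=1+\lfloor\log_2T\rfloor$, and let $0<\theta\le1/D$. The variables are
$$u=(a_0,u_1^+,u_1^-,\dots,u_T^+,u_T^-),\qquad s=(s_0,\dots,s_{2T}).$$
We write $\zeta=(u,s)$, $\Omega=[-2,2]^{4T+2}$, and $a_i=1-u_i^+-u_i^-$ for $i\ge1$.

Given $\omega\in\{+,-\}^T$, let $U_i=u_i^{\omega_i}$ and $V_i=u_i^{-\omega_i}$. The hidden path $\Gamma(t)$, $t\in[-2,T]$, has coordinates
$$a_0=\max\{0,-t\},\qquad U_i=\min\{1,\max\{0,t-i+1\}\},\qquad V_i=0.$$
It consists of mutually orthogonal segments, and $\|\Gamma(t)-\Gamma(t')\|\ge\min\{1,|t-t'|\}/\sqrt2$. The divisor $\sqrt2$ can be omitted when $t'$ is an integer.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Define
$$\psi_k(u)=\chi\left(16\|u-\Gamma(k)\|^2\right),\qquad\tau(u)=\sum_{j=0}^{200(T+2)}\chi\left(10^4\|u-\Gamma(j/200-2)\|^2\right).$$
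Then $\tau\ge1$ within distance $1/400$ of the path, and $\tau=0$ at distance $1/100$ or more. For $i=1,\dots,T$, let
$$\begin{aligned}
E_i^{\omega_i}&=U_i(a_{i-1}+V_i)-\theta^2\psi_{i-1}(u),&\qquad E_i^{-\omega_i}&=V_i(a_{i-1}+U_i),\\
S_i&=\theta^2/2-U_iV_i-s_i^2,&S_{T+i}&=\theta(a_{i-1}+U_i+V_i)-s_{T+i}^2,
\end{aligned}$$
and let $S_0=\theta^2(2\tau(u)-1)-s_0^2$. The equations $S=0$ will discard the unwanted branches of $E=0$.

We also need to control long sums of the $E_i^\pm$, for which the usual dyadic decomposition is employed. Let $\mathcal J$ consist of the sets $\{T-j2^l+1,\dots,T-(j-1)2^l\}$, with $j\ge1$ and $l\ge0$, that are contained in $\{1,\dots,T\}$. Let $A$ be the symmetric positive definite matrix such that
$$\|AP\|^2=\|P\|^2+\frac1D\sum_{\mathcal I\in\mathcal J}\Big(\sum_{i\in\mathcal I}(P_i^++P_i^-)\Big)^2,\qquad P\in\mathbb R^{2T}.$$
The family $\mathcal J$ has $D$ levels, each made of disjoint sets, and every set $\{j,\dots,T\}$ is a disjoint union of at most $D$ of its members. Therefore,
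$$\|P\|\le\|AP\|\le\sqrt2\,\|P\|_1,\qquad\theta\,\Big|\sum_{i\ge j}(P_i^++P_i^-)\Big|\le\theta D\|AP\|\le\|AP\|.\tag{9}$$

The normalized objective function and equality constraints are the components of
$$G^\omega=\left(G_0,\ \frac{AE}\theta,\ \frac S\theta\right),\qquad G_0=\sum_{i=0}^{T-1}(a_i+a_{i+1})^2.$$
Let $\zeta^0$ have $u=\Gamma(-1)$ and the positive slacks that make $S=0$. This point belongs to $\Omega$, is feasible, and does not depend on $\omega$. Moreover, $G_0(\zeta^0)=4T$ and $G_0\ge0$.

Write $G^\omega=Q+B^\omega$, where $B^\omega$ collects the terms that contain $\psi_k$ or $\tau$. The map $Q$ is quadratic and does not depend on $\omega$. Each variable occurs in a bounded number of the products above, and each point lies in the supports of a bounded number of bumps. Hence (9) and the Cauchy–Schwarz inequality give
$$\|D^2Q\|\le K/\theta,\qquad\|D^jB^\omega\|\le K_p\theta\quad(1\le j\le p+1).\tag{10}$$
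Here $K_p$ depends only on $p$. In this subsection, $K$ and the constants in $O(\cdot)$ are absolute.

We say that $\zeta$ *spells* $\omega$ if $U_i>V_i$ for all $i\le T-1$.

**Lemma 4.1** *Let $\omega$ be uniformly distributed. Suppose that an algorithm makes at most $N$ queries, each returning $G^\omega$ and all its derivatives at a point of $\mathbb R^{4T+2}$. Then its output spells $\omega$ with probability at most $2(N+1)/T$.*

*Proof:* The argument is the one used for prefix queries in [7]. Associate with a point the signs that equal $+$ when $u_i^+>u_i^-$ and $-$ otherwise. Let $\ell$ be the first index at which they differ from $\omega$, with $\ell=T$ if there is none.

If $\ell<T$, then $U_\ell\le V_\ell$, so $u$ is at distance at least $1/\sqrt2$ from every $\Gamma(t)$ with $t\ge\ell$. Only bumps centered at points with $t<\ell$ can be nonzero near $u$. In all cases, therefore, $\omega_1,\dots,\omega_\ell$ determine the answer to the query.

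Disclose these signs to the algorithm. Given the history, the undisclosed signs are independent and uniform, so each query discloses at most two new signs in expectation. Treat the output as one more query. If it spells $\omega$, all $T$ signs are disclosed. Markov's inequality completes the proof. □

**Lemma 4.2** *There are absolute constants $\theta_0>0$ and $K_0\ge1$ with the following property. Suppose that $\theta\le\theta_0$, that $\zeta\in\Omega$ does not spell $\omega$, and that $\|(AE,S)\|\le\theta^2/100$ at $\zeta$. Then, for every unit vector $\lambda$ with $\lambda_0\ge0$, there is $d$ in the tangent cone of $\Omega$ at $\zeta$ such that*
$$\|d\|\le K_0,\qquad\|Q'(\zeta)d\|\le K_0,\qquad\lambda^T(G^\omega)'(\zeta)d\le-\tfrac12.$$

*Proof:* Let $e=\theta^2/100$. By (9), $\|E\|\le e$ and $\|S\|\le e$. The proof has four parts.

*Location of $\zeta$.* Since $|S_0|\le e$, we have $\tau(u)>0$. Hence $\|u-\Gamma(t)\|<1/100$ for some $t$. Let $k\in\{0,\dots,T\}$ be nearest to $t$. Every $\psi_j$ with $j\ne k$ vanishes near $u$.

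For $i\le k$, both $U_i$ and $a_{i-1}+U_i$ are at least $0.48$, and $U_i>V_i$. Since $\zeta$ does not spell $\omega$, it follows that $k\le T-2$. For $i\ge k+2$, both $a_{i-1}+U_i$ and $a_{i-1}+V_i$ are at least $0.48$. Define
$$w=\left((a_{i-1},V_i)_{i\le k},\ (U_i,V_i)_{i\ge k+2}\right),\qquad(a,U,V)=(a_k,U_{k+1},V_{k+1}).$$
These are affine coordinates for $u$, and the change of coordinates and its inverse are Lipschitz with absolute constants. Dividing each $E_i^\pm$, $i\ne k+1$, by its large factor gives $\|w\|=O(\theta^2)$.

Let $\sigma=a+U$. The four constraints of stage $k+1$ give
$$|V\sigma|\le e,\quad|aU+UV-\theta^2\psi_k|\le e,\quad UV\le\frac{\theta^2}2+e,\quad\sigma+V\ge-\frac\theta{100}.\tag{11}$$
If $\psi_k(u)=1$, then $aU\ge0.48\,\theta^2$. Thus $|\sigma|\ge\theta$ and $|V|\le\theta/100$, and the last inequality in (11) forces $a,U>0$. If $\psi_k(u)<1$, then $\|u-\Gamma(k)\|>1/8$, so $|t-k|>0.115$. In that case, $\sigma>0.095$ and $a,U>-0.015$. In both cases,
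$$\sigma\ge\theta,\quad|a|,|U|\le\frac54\sigma,\quad|V|\le\frac e\sigma\le\frac\theta{100},\quad|aU|\le2\theta^2,\quad|\min\{a,U\}|\le\frac{4\theta^2}\sigma.\tag{12}$$
In particular, in both cases $U/\sigma$ is within $O(\theta^2)$ of some $\alpha\in[0,1]$.

Setting $w$, $V$, and the smaller of $a$ and $U$ to zero produces a point of the path at distance $O(\theta)$ from $u$. So $\tau(u)\ge1$ if $\theta_0$ is small. Also, $|U_iV_i|\le3e$ and $a_{i-1}+U_i+V_i\ge0.99\,\theta$ for every $i$. It follows from $\|S\|\le e$ that
$$\theta/2\le|s_j|\le K\sqrt\theta\qquad(0\le j\le2T).\tag{13}$$
Hence the only bound of $\Omega$ that can be active is $a_0\le2$.

*An estimate for the variables $u$.* Let $\dot u$ be any direction, and denote derivatives along it by dots. Define
$$P=\dot E/\theta,\qquad X=|\dot G_0|+\|AP\|+\theta\|\dot u\|,\qquad Z=|\dot a|+|\dot U|.$$
We claim that $\|\dot u\|=O(X)$.

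Differentiate $E_i^\pm$ for $i\ne k+1$ and divide by the large factors. The terms that contain a small factor have total norm $O(\theta^2\|\dot u\|)$. Therefore, $\|\dot w\|=O(\theta X)$. For $i\ge k+3$,
$$E_i^\pm-u_i^\pm=u_i^\pm(u_i^\mp-u_{i-1}^+-u_{i-1}^-)$$
is a quadratic form in $w$. By (9),
$$\sum_{i\ge k+2}\dot a_i=\dot a_{k+2}-\theta\sum_{i\ge k+3}(P_i^++P_i^-)+O(\|w\|\,\|\dot w\|)=O(X).\tag{14}$$

Let $c_i$ be the partial derivative of $G_0$ with respect to $a_i$, regarding $G_0$ as a function of $a_0,\dots,a_T$. The vectors $(c_i)_{i<k}$ and $(c_i-8)_{i\ge k+2}$ have norm $O(1)$. By (14) and the Cauchy–Schwarz inequality,
$$c_k\dot a-c_{k+1}(\dot U+\dot V)=O(X).\tag{15}$$
Put $b=a_{k+1}\ge0.48$. Up to $O(\theta^2)$, we have $c_{k+1}/2=a+2b+1$, while $c_k/2=2a+b$ if $k\ge1$ and $c_k/2=a+b$ if $k=0$. Here $a\ge-4\theta$, and $a\le0.52$ if $k\ge1$. Consequently, $c_{k+1}\ge1$ and $\kappa=c_k/c_{k+1}\in[1/5,1]$.

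Differentiating $E_{k+1}^{-\omega_{k+1}}=V\sigma$ and using (12), we obtain
$$|\dot V|\le\frac\theta\sigma\left(X+\frac Z{100}\right),\qquad|U\dot V+V\dot U|\le\theta\left(2X+\frac Z{40}\right).\tag{16}$$
Now differentiate $E_{k+1}^{\omega_{k+1}}$ and divide by $\sigma\ge\theta$. This, (15), and (16) give
$$|\alpha\dot a+(1-\alpha)\dot U|\le O(X)+\frac Z{40},\qquad|\kappa\dot a-\dot U|\le O(X)+\frac Z{100}.$$
Since $\alpha+(1-\alpha)\kappa\ge1/5$, eliminating $\dot U$ yields $|\dot a|\le O(X)+0.175Z$. Then $|\dot U|\le O(X)+0.185Z$. Adding these inequalities gives $Z=O(X)$, and the claim follows.

*Inversion of the Jacobian.* For small $\theta_0$, the term $\theta\|\dot u\|$ can be absorbed, so
$$\|\dot u\|+X=O(|\dot G_0|+\|AP\|).$$
The linear map $\dot u\mapsto(\dot G_0,AP)$ is square. It therefore has an inverse of norm $O(1)$.

By (16) and the bounds on $w$ and $\dot w$, the derivative of $(U_iV_i)_{i=1}^T$ has norm $O(\theta X)$. So the derivative of $S/\theta$ along $\dot u$ has norm $O(X)$. The Jacobian of $S/\theta$ with respect to $s$ is diagonal and, by (13), its diagonal entries have modulus at least one. Hence $(G^\omega)'(\zeta)$ has an inverse of norm $O(1)$.

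*Choice of $d$.* Let $d^1$ solve $(G^\omega)'(\zeta)d^1=-\lambda$. If $a_0<2$, take $d=d^1$.

If $a_0=2$, then $k=0$, all $\psi_j$ vanish near $u$, and $U,V=O(\theta^2)$ by (12). Let $d^2$ have the components $\dot a_0=-1$ and $\dot s_{T+1}=-\theta/(2s_{T+1})$, and zeros elsewhere. Along $d^2$, the derivative of $G_0$ is negative and $O(1)$, and that of $(AE,S)/\theta$ is $O(\theta)$. Take $d=d^1+\|d^1\|d^2$. This direction is tangent to $\Omega$ and, since $\lambda_0\ge0$, it satisfies $\lambda^T(G^\omega)'(\zeta)d\le-1+O(\theta)$.

In both cases, $d$ and $(G^\omega)'(\zeta)d$ have norm $O(1)$. By (10), so does $Q'(\zeta)d$. □

### 4.2 The lower bound

**Theorem 4.1** *There is $c>0$, depending only on $p$ and $\beta$, with the following property. Let $\Delta,L,H,M,\varepsilon,\gamma>0$ and $0\le R<\infty$. Define*
$$\hat\varepsilon=\max\{\varepsilon,R\gamma^2/M\},\qquad\delta=(\hat\varepsilon/L)^{1/\nu}.$$
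*Suppose that $\gamma\le cM$, $\hat\varepsilon\le H\delta^2$, and*
$$\hat\varepsilon\,\log_2\left(2+\frac\Delta{\gamma\delta}\right)\le c\,\gamma\delta.\tag{17}$$
*Then there is a finite family of problems (1) that satisfy Assumptions A1 and A2 and have the following properties.*

(a) *They share a linear objective function, a feasible starting point, and a compact set $C$ defined by bounds and quadratic equations with linearly independent active gradients. Their expensive constraints are equalities.*

(b) *Suppose that a randomized algorithm, with access to derivatives of all orders, returns an $(\varepsilon,\gamma)$-FJ point of each member within $N$ evaluations with probability at least $1/2$. Then*
$$N\ge c\,\Delta L^{1/\nu}\gamma^{-1}\hat\varepsilon^{-1/\nu}-2.\tag{18}$$

*Proof:* With constants $K_1,K_2\ge1$ to be chosen in this order, let
$$\bar\gamma=8K_0\gamma,\quad\bar\varepsilon=K_1\hat\varepsilon,\quad\bar\delta=K_2\delta,\quad\theta=\frac{\bar\varepsilon}{\bar\gamma\bar\delta},\quad T=\left\lfloor\frac\Delta{4\bar\gamma\bar\delta}\right\rfloor.$$
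The constant $c$ is chosen last. If it is small, (18) is void for $T<2$, so we assume that $T\ge2$. For small $c$, the hypotheses also give $\bar\gamma\le M/2$ and $\theta\le\min\{\theta_0,1/D,1/K_p\}$.

For $x=(x',x'')\in\mathbb R^{4T+2}\times\mathbb R^{4T+2}$, define
$$W(x')=\frac{2\bar\gamma\bar\delta}M\,Q(x'/\bar\delta),\qquad C=\{x:\ x'\in\bar\delta\Omega,\ x''=W(x')\},$$
$$F^\omega(x)=\frac M2x''+\bar\gamma\bar\delta\,B^\omega(x'/\bar\delta).$$
The first component of $F^\omega$ is the objective function and the others are equality constraints. On $C$, we have $F^\omega(x)=\bar\gamma\bar\delta\,G^\omega(x'/\bar\delta)$. Let $x^0$ be the point of $C$ with $x'=\bar\delta\zeta^0$. Then (a) holds, and $f(x^0)-\inf_Cf\le4T\bar\gamma\bar\delta\le\Delta$.

We first check (6). The normal vectors to $C$ at $x$ are the pairs $\xi=(\xi',\xi'')$ such that $\xi'+W'(x')^T\xi''$ is normal to the box at $x'$. Hence, for $y\in C$,
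$$\xi^T(y-x)\le(\xi'')^T\left[W(y')-W(x')-W'(x')(y'-x')\right]\le\tfrac12\|\xi\|\,\|D^2W\|\,\|y-x\|^2.$$
By (10), $\|D^2W\|\le2K\bar\gamma^2/(M\bar\varepsilon)$. So (6) holds with $K_1=\max\{100,128KK_0^2\}$.

Next we check smoothness. By (10), $\|(F^\omega)'\|\le M/2+K_p\theta\bar\gamma\le M$. The Jacobian is Lipschitz with constant $K_p\bar\varepsilon/\bar\delta^2$. The bounds of orders $p$ and $p+1$ show that $D^pF^\omega$ is $\beta$-Hölder with constant $2K_p\bar\varepsilon/\bar\delta^\nu$. For large $K_2$, these constants are at most $H$ and $L$, respectively.

Now let $x\in C$ be $\varepsilon$-feasible, and suppose that $\zeta=x'/\bar\delta$ does not spell $\omega$. Since $\varepsilon\le\bar\varepsilon/100$, Lemma 4.2 applies. Given a unit vector $\lambda\in Y$, take $d$ from that lemma and let $\tilde d=(d,W'(x')d)$. Then $\|\tilde d\|\le2K_0$ and, for every $\xi\in N_C(x)$,
$$\left((F^\omega)'(x)^T\lambda+\xi\right)^T\tilde d\le-\bar\gamma/2.$$
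So the distance in (2) is at least $\bar\gamma/(4K_0)=2\gamma$. Therefore, every $(\varepsilon,\gamma)$-FJ point spells $\omega$.

Since $Q$ is known, an evaluation of $F^\omega$ can be simulated with one query to $G^\omega$. Lemma 4.1 gives $N\ge T/4-1$, which implies (18). □

**Remark.** For $p\ge2$, the quadratic map $Q$ does not affect the Hölder constant, so it may be left among the expensive functions. Take $C=\bar\delta\Omega$, $F^\omega(x)=\bar\gamma\bar\delta\,G^\omega(x/\bar\delta)$, and $\hat\varepsilon=\max\{\varepsilon,\gamma^2/H\}$. By (10), the Jacobian is Lipschitz with constant $O(\bar\gamma^2/\bar\varepsilon)$, which is at most $H$ for large $K_1$. The same proof gives (18) under (17). Thus the middle term of Corollary 3.1 is also sharp for convex $C$ and $p\ge2$, in the class where no bound on $\|F'\|$ is imposed.

**Corollary 4.1** *Let $\nu\ge2$, $\Delta=L=H=M=1$, $R\in[0,1]$, and $\hat\varepsilon=\max\{\varepsilon,R\gamma^2\}$. Consider all problems, of any dimension, that satisfy Assumptions A1 and A2 and $v(F(x^0))\le\varepsilon/2$. Let $N^*$ be the optimal worst-case number of evaluations needed to find an $(\varepsilon,\gamma)$-FJ point. There are $c_1,c_2>0$, depending only on $p$ and $\beta$, such that*
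$$c_1\gamma^{-1}\hat\varepsilon^{-1/\nu}\le N^*\le c_2\left(\gamma^{-1}\hat\varepsilon^{-1/\nu}+|\log\varepsilon|^2\right)$$
*whenever $\gamma\le c_1$ and $\hat\varepsilon^{1-1/\nu}\log_2(2+1/\hat\varepsilon)\le c_1\gamma$. For $R=0$, the logarithmic term can be omitted.*

*Proof:* For $c_1\le1$, the hypotheses give $\hat\varepsilon^{1-1/\nu}\le\gamma\le1$. With $\delta=\hat\varepsilon^{1/\nu}$, it follows that $\hat\varepsilon\le\delta^2$ and
$$\gamma^{-\nu/(\nu-1)}\le1/(\gamma\delta)\le1/\hat\varepsilon.$$
The upper bound follows from Corollary 3.1 if $R>0$, and from Theorem 3.1 if $R=0$. For small $c_1$, Theorem 4.1 applies and the additive constant in (18) is absorbed. □

## 5 Final remarks

Cheap constraints can be handled without evaluations, but they can amplify small changes in the expensive constraints. When feasibility is required with high accuracy, this makes the curvature of the cheap set part of the evaluation complexity. In the range of Corollary 4.1, the cost grows like $R^{-1/(p+\beta)}$ as the reach decreases, until $R$ is of order $\varepsilon/\gamma^2$. The effect needs unequal tolerances: for $\varepsilon\ge\gamma^{\nu/(\nu-1)}$, Theorem 3.1 gives the unconstrained order for every closed set.

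The lower bound has two restrictions. First, the dimension and the cheap set depend on the tolerances. Second, the algorithm starts from a feasible point and must return an $\varepsilon$-feasible one. Theorem 4.1 does not cover the weaker task in which a stationary point of the infeasibility with residual larger than $\varepsilon$ is also accepted.

It is not known to us whether the logarithm in (17) or the squared logarithm in Theorem 3.2 is necessary. It would also be useful to attain the bound of Theorem 3.2 with local subproblem solutions and adaptive parameters, as is done for feasibility problems in [2].

## References

[1] A. Auslender, R. Shefi, and M. Teboulle, A moving balls approximation method for a class of smooth constrained minimization problems, *SIAM Journal on Optimization* 20, pp. 3232–3259, 2010.

[2] E. G. Birgin, L. F. Bueno, and J. M. Martínez, On the complexity of solving feasibility problems with regularized models, manuscript, revised November 2019.

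[3] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint, Evaluation complexity for nonlinear constrained optimization using unscaled KKT conditions and high-order models, *SIAM Journal on Optimization* 26, pp. 951–967, 2016.

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, Lower bounds for finding stationary points I, *Mathematical Programming* 184, pp. 71–120, 2020.

[5] C. Cartis, N. I. M. Gould, and Ph. L. Toint, Evaluation complexity bounds for smooth constrained nonlinear optimization using scaled KKT conditions, high-order models and the criticality measure $\chi$, arXiv:1705.04895.

[6] C. Cartis, N. I. M. Gould, and Ph. L. Toint, Sharp worst-case evaluation complexity bounds for arbitrary-order nonconvex optimization with inexpensive constraints, *SIAM Journal on Optimization* 30, pp. 513–541, 2020.

[7] S. Droste, T. Jansen, and I. Wegener, Upper and lower bounds for randomized search heuristics in black-box optimization, *Theory of Computing Systems* 39, pp. 525–544, 2006.

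[8] D. Drusvyatskiy and C. Paquette, Efficiency of minimizing compositions of convex functions and smooth maps, *Mathematical Programming* 178, pp. 503–558, 2019.

[9] H. Federer, Curvature measures, *Transactions of the American Mathematical Society* 93, pp. 418–491, 1959.

[10] H. Hamaguchi, N. Marumo, and A. Takeda, The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness, arXiv:2612.32206.

[11] O. Hinder and Y. Ye, Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints, arXiv:1807.00404.

[12] J. M. Martínez, On high-order model regularization for constrained optimization, *SIAM Journal on Optimization* 27, pp. 2447–2458, 2017.

[13] Y. Nabou and I. Necoara, Moving higher-order Taylor approximations method for smooth constrained minimization problems, arXiv:2402.15022.

[14] R. A. Poliquin, R. T. Rockafellar, and L. Thibault, Local differentiability of distance functions, *Transactions of the American Mathematical Society* 352, pp. 5231–5249, 2000.

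[15] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[16] S. A. Vavasis, Black-box complexity of local minimization, *SIAM Journal on Optimization* 3, pp. 60–80, 1993.

[17] N. Yudin and A. Gasnikov, Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems, arXiv:2612.00355.
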